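\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\eapp}{\epsilon_{\rm app}}
\newcommand{\Act}{\mathsf{Act}}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\Cov}{Cov}

\title{Structural Estimation of Markov Decision Processes by Exact Simulation: Dimension-Free Guarantees without an Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

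\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of a nonlinear reward function from the observed decisions of an agent in a Markov decision process. Zeng, Hong and Garcia gave a single-loop algorithm whose average squared gradient after $K$ iterations is $\cO(K^{-1/2})+\cO(\eapp)$, where $\eapp$ is the error of policy evaluation. Their analysis assumes ergodicity, and its constants grow with the numbers of states and actions. We obtain the rate $\cO(K^{-2/3})$ with no $\eapp$ term, no ergodicity, and no dependence on the state space, the number of actions or the number of parameters. The main tool is a recursive procedure that samples {\em exactly} from the optimal entropy-regularized policy with a finite expected number of simulator calls. If $\eapp\le(1-\gamma)^2/8$, the expected number of simulator calls per iteration is polynomial in $1/(1-\gamma)$. Policy evaluation can also be omitted, at the price of an exponential constant. When convex constraints on the parameter are allowed, we prove a matching lower bound for first-order methods.
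\end{abstract}

\section{Introduction}

The subject of this paper is the recovery of an agent's reward function from a record of its states and actions. Econometricians know the problem as the estimation of dynamic discrete choice models, and in machine learning it is called inverse reinforcement learning (IRL). It is hard because the likelihood of each candidate reward depends on the solution of a Markov decision process (MDP).

The nested fixed point method of Rust \cite{Rust} solves this MDP again for every trial parameter. The estimators of \cite{HM,HMSS} avoid this by using choice probabilities estimated from the data, and \cite{AM} refines those probabilities iteratively. All of these methods need an accurate value function or policy on a large part of the state space, which is difficult to obtain in high dimensions.

In IRL, the same model arises from the maximum entropy principle \cite{Ziebart}. Zeng, Hong and Garcia \cite{ZHG} (see also \cite{ZLGH}) alternate one step of soft policy iteration with one stochastic gradient step. To bring the squared gradient below $\epsilon$, their bound requires $\cO(\epsilon^{-2})$ iterations, each with a policy evaluation that is uniformly accurate to $\cO(\epsilon)$. Later work has mostly replaced this evaluation by a learning procedure. For finite MDPs with linear rewards, \cite{Renard} uses rollouts from every state-action pair. For two-layer networks, \cite{Zhang} obtains the rate $K^{-1/4}$ with a nested loop and $K^{-1/8}$ with a single loop, up to an error that depends on the width. For the broader class of bilevel reinforcement learning problems, \cite{Saxena} uses $\widetilde\cO(\epsilon^{-2})$ samples, again up to approximation errors, and the single-loop method of \cite{Gaur} uses $\cO(\epsilon^{-2})$ iterations. The fast rates in \cite{SK} address a different resource, the number of expert trajectories. For nonlinear rewards on general state spaces, we know of no bound on the sampling effort below $\epsilon^{-2}$.

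A related literature asks how many simulator calls are needed to estimate the optimal value of one state to accuracy $\varepsilon$, whatever the size of the state space. Sparse sampling \cite{KMN} is quasi-polynomial in $1/\varepsilon$. With entropy regularization, \cite{Grill} achieves $\widetilde\cO(\varepsilon^{-4})$, and \cite{MRZ} gives a polynomial bound for general action spaces under a restriction on the discount factor. The bound $\widetilde\cO(\varepsilon^{-3})$ is obtained in \cite{Dam} for an optimal-transport smoothing of the Bellman operator.

The methods above approximate the optimal policy. The gradient of the likelihood, however, only requires {\em samples} from that policy, and we show that these can be produced without error at finite expected cost (Theorem \ref{thm:sampler}). An approximate Q-function then affects only the running time. This leads to an estimation algorithm that brings the expected squared gradient below any $\epsilon>0$ with $\cO(\epsilon^{-3/2})$ simulator calls and reward evaluations, while the accuracy of policy evaluation stays fixed (Theorem \ref{thm:main}). Over the class of problems covered by that theorem, the number of reward evaluations has optimal order (Theorem \ref{thm:lower}). The sampler also solves the entropy-regularized planning problem with the optimal $\cO(\varepsilon^{-2})$ simulator calls (Corollary \ref{cor:plan}).

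Sec.~\ref{sec:back} fixes the model and recalls the guarantee of \cite{ZHG}. Sec.~\ref{sec:sim} constructs the sampler, and Sec.~\ref{sec:alg} builds the estimation algorithm on it. The upper and lower bounds are stated in Sec.~\ref{sec:theory}, and linear rewards are treated in Sec.~\ref{sec:linear}. The theorems and lemmas are proved in the Appendix.

\section{Background}\label{sec:back}

\subsection{The Behavioral Model and Its Likelihood}

Let $\cS$ be a standard Borel state space, $\cA$ a finite action set, $P$ a transition kernel, $\rho$ an initial distribution and $\gamma\in(0,1)$ a discount factor. Put $H:=1/(1-\gamma)$ and write $z=(s,a)$. Functions of states and actions are assumed bounded and measurable. For a policy $\pi$ we use the notation
\[
(PV)(z):=\int V(s')P(ds'|z),\qquad (\pi f)(s):=\sum_a\pi(a|s)f(s,a),\qquad (\lse f)(s):=\log\sum_a e^{f(s,a)}.
\]
Given a reward $r$, the soft value of $\pi$ is the fixed point $V$ of $\cT^\pi V:=\pi(r+\gamma PV)+\mathcal H(\pi)$, where $\mathcal H(\pi)(s)$ is the entropy of $\pi(\cdot|s)$. The soft Q-function of $\pi$ is $r+\gamma PV$. The policy $\pi_r$ with the largest soft value is given by the unique bounded solution of
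\begin{equation}\label{eq:bellman}
Q_r=r+\gamma PV_r,\qquad V_r=\lse Q_r,\qquad \pi_r(a|s)=\exp\big(Q_r(s,a)-V_r(s)\big).
\end{equation}
These are also the choice probabilities of a dynamic discrete choice model with Gumbel shocks.

Throughout, $\tau$ denotes an independent random time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$, so that $\E[1+\tau]=H$. Let $d^\pi(\cdot|z)$ be the law of $z_\tau$ when $z_0=z$ and later actions follow $\pi$. Let $d^\pi$ be the law of $z_\tau$ when $s_0\sim\rho$ and all actions follow $\pi$. We define
\[
U^\pi f(z):=\E^\pi\Big[\sum_{t\ge0}\gamma^tf(z_t)\,\Big|\,z_0=z\Big]=H\,\E_{d^\pi(\cdot|z)}[f].
\]

The reward $r_\theta=r(\cdot\,;\theta)$ has a parameter in a closed convex set $\Theta\subseteq\R^p$ with nonempty interior. We write $Q_\theta,V_\theta,\pi_\theta$ for the corresponding solution of \eqref{eq:bellman}. Given a set $\cD$ of expert trajectories, let $d^{\cD}$ be the law of $z_\tau$ on a uniformly chosen member of $\cD$. As in \cite{ZHG}, the goal is to maximize the surrogate likelihood
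\begin{equation}\label{eq:obj}
\hL(\theta):=H\,\E_{z\sim d^{\cD}}[r(z;\theta)]-\E_{s\sim\rho}[V_\theta(s)].
\end{equation}
We measure stationarity by $\cG(\theta):=\operatorname{dist}\big(\nabla\hL(\theta),N_\Theta(\theta)\big)$, where $N_\Theta(\theta)$ is the outward normal cone. The setting of \cite{ZHG} is $\Theta=\R^p$, in which case $\cG(\theta)=\|\nabla\hL(\theta)\|$. We keep the two conditions that \cite{ZHG} places on the reward, with positive constants $C_r,L_r,L_g$.

\begin{assumption}\label{as:bound}
For all $z$ and all $\theta\in\Theta$, we have $0\le r(z;\theta)\le C_r$.
\end{assumption}
\begin{assumption}\label{as:lip}
For all $z$ and all $\theta,\theta'\in\Theta$, the gradient in the parameter satisfies $\|\nabla r(z;\theta)\|\le L_r$ and $\|\nabla r(z;\theta)-\nabla r(z;\theta')\|\le L_g\|\theta-\theta'\|$.
\end{assumption}

\subsection{Computational Model and the Existing Guarantee}

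A {\em simulator call} is one independent draw from $\rho$ or from $P(\cdot|s,a)$. As in \cite{ZHG}, we assume that $P$ can be sampled. We only call the simulator at states it has already produced but, unlike the algorithm of \cite{ZHG}, we may call it several times at the same state. A {\em reward query} returns $r(z;\theta)$ and $\nabla r(z;\theta)$ for one pair $(z,\theta)$ with $\theta\in\Theta$. A {\em critic} takes a policy and a parameter, and returns a function within a known distance $\eapp$ of their soft Q-function in the supremum norm. Its errors may be adversarial.

Theorem 1 of \cite{ZHG} assumes in addition that the chain mixes geometrically under every policy. With the best stepsize, it states that
\begin{equation}\label{eq:old}
\frac1K\sum_{k<K}\E\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty
\quad\text{and}\quad
\frac1K\sum_{k<K}\E\|\nabla\hL(\theta_k)\|^2
\quad\text{are}\quad \cO(K^{-1/2})+\cO(\eapp).
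\end{equation}
Here $\pi_{k+1}$ is the policy that generates the trajectory at iteration $k$. The constants in the second bound contain the factor $\sqrt{|\cS||\cA|}$. We remove this factor, the mixing assumption and the $\eapp$ term, and we improve the exponent.

\section{Exact Simulation in High-Dimensional State Space}\label{sec:sim}

Fix a reward $r$ and any guess $q$ for $Q_r$. Define
\begin{equation}\label{eq:path}
v:=\lse q,\qquad \mu(a|s):=e^{q(s,a)-v(s)},\qquad b:=r+\gamma Pv-q,\qquad r^u:=r-(1-u)b
\end{equation}
for $u\in[0,1]$. The guess $q$ solves \eqref{eq:bellman} exactly for the reward $r^0=q-\gamma Pv$, an inversion used in \cite{HM,Garg}. The policies $\pi^u:=\pi_{r^u}$ therefore lead from the known policy $\mu$ to the target $\pi_r$. By Lemma \ref{lem:pert} in the Appendix, they satisfy
\begin{equation}\label{eq:rep}
\frac{d}{du}\pi^u(a|s)=\pi^u(a|s)\Big(U^{\pi^u}b(s,a)-(\pi^uU^{\pi^u}b)(s)\Big).
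\end{equation}
That entropy-regularized optimal policies follow a flow of this kind was observed in \cite{MC}.

Equation \eqref{eq:rep} is a replicator equation in which the fitness of an action is the mean of a rollout. We simulate it by holding an incumbent action and letting challengers try to replace it at random times. A challenge at time $u$ needs samples from $\pi^u$, which we obtain recursively. Every recursive call is made at an earlier time than its parent, and this is why the recursion ends.

To decide a challenge we need a random bit. A {\em $\lambda$-coin} for $(r,q)$ is a procedure that, given $z$, returns a Bernoulli variable with mean $c(z)$, where the function $\lambda c-b$ is constant.

\begin{lemma}\label{lem:coin}
Let $0\le r\le C_r$.
\begin{enumerate}
\item[(a)] If $q=0$, there is a $C_r$-coin that makes no simulator calls.
\item[(b)] If $\|q-Q_r\|_\infty\le\delta$ for a known $\delta>0$, there is an $8\delta$-coin that makes at most $68(8+HC_r/\delta)^2$ simulator calls in expectation, for every $z$.
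\end{enumerate}
Each coin evaluates $r$ once.
\end{lemma}

\begin{algorithm}[h]
\caption{$\Act(s,u)$, for a guess $q$ and a $\lambda$-coin. All draws use fresh randomness.}\label{alg:act}
\begin{algorithmic}
\State Draw $a\sim\mu(\cdot|s)$ and the points $u_1<\dots<u_J$ of a Poisson process of rate $\lambda H$ on $(0,u)$.
\For{$j=1,\dots,J$}
\State \textbf{Challenger:} Set $s_0:=s$ and $a_0:=\Act(s,u_j)$.
\State \textbf{Rollout:} Draw $\tau$. For $t=1,\dots,\tau$, draw $s_t\sim P(\cdot|s_{t-1},a_{t-1})$ and set $a_t:=\Act(s_t,u_j)$.
\State \textbf{Replacement:} Flip the coin at $(s_\tau,a_\tau)$. If it shows $1$, set $a:=a_0$.
\EndFor
\State \Return $a$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampler}
For every $s\in\cS$ and $u\in[0,1]$, the call $\Act(s,u)$ terminates almost surely and its output has law $\pi^u(\cdot|s)$. In particular, $\Act(s,1)$ is an exact sample from $\pi_r(\cdot|s)$. The expected number of calls to $\Act$, including the first, is $\exp(\lambda H^2u)$. The number of coin flips plus the number of rollout transitions equals the number of recursive calls.
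\end{theorem}

The proof is in Appendix \ref{app:sampler}. Branching representations of nonlinear equations go back at least to \cite{McKean}, and the contest between an incumbent and a challenger resembles the ancestral selection graph \cite{KN}. For a single decision with unknown mean payoffs, exact softmax sampling was achieved in \cite{Dughmi}. To our knowledge, no exact sampler was known for an infinite-horizon MDP accessed through a simulator.

\begin{corollary}\label{cor:plan}
Let $0\le r\le C_r$ and $s\in\cS$. There is an unbiased estimator of $V_r(s)$ that takes values in an interval of length $HC_r$ and makes at most $He^{C_rH^2}$ simulator calls in expectation. The mean of $\lceil H^2C_r^2\log(2/\zeta)/(2\varepsilon^2)\rceil$ independent copies is within $\varepsilon$ of $V_r(s)$ with probability at least $1-\zeta$.
\end{corollary}

\noindent{\bf Proof:} The zero reward has value $H\log|\cA|$, and Lemma \ref{lem:pert}(b) gives $\frac{d}{du}V_{ur}=\pi_{ur}U^{\pi_{ur}}r$. Draw $u$ uniformly from $[0,1]$ and follow $\pi_{ur}$ from $s$ until time $\tau$, using Theorem \ref{thm:sampler} with Lemma \ref{lem:coin}(a). Then $H\log|\cA|+Hr(z_\tau)$ has mean $V_r(s)$. On average $H$ actions are sampled, which gives the cost. The last claim is Hoeffding's inequality. \hfill$\blacksquare$

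\medskip
The order $\varepsilon^{-2}$ is optimal, since estimating the mean of a Bernoulli variable is a special case.

\medskip
\noindent{\bf Remark 1:} Without a guess, a cost that is independent of $|\cA|$ must be exponential in $\gamma HC_r$. Take $|\cA|=\lceil e^{\gamma HC_r}\rceil$ and zero reward at the initial state. Let one unknown action lead to an absorbing state with reward $C_r$, and all others to an absorbing state with reward $0$. The policy $\pi_r$ chooses the special action with probability at least $1/2$, and finding it that often takes $\Omega(|\cA|)$ simulator calls.

\section{The Proposed Algorithm}\label{sec:alg}

Each iteration makes one policy update and one reward update. The policy update only maintains a guess for Alg.~\ref{alg:act}, which generates all trajectories.

\medskip
\noindent{\bf Policy Step.} This step is taken from \cite{ZHG}. Let $V_k$ and $Q_k$ be the soft value and the soft Q-function of $\pi_k$ under $r_{\theta_k}$. The critic returns $\hQ_k$, and
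\begin{equation}\label{eq:spi}
\|\hQ_k-Q_k\|_\infty\le\eapp,\qquad \pi_{k+1}(a|s)\propto\exp\hQ_k(s,a).
\end{equation}

\noindent{\bf Reward Step.} We use the momentum variance reduction of \cite{STORM}. It needs an estimate of the gradient at a new parameter $\theta'$ and an estimate of the change in the gradient since the previous parameter $\theta$. For the first, draw $z^{\rm E}\sim d^{\cD}$ and $z^{\rm A}\sim d^{\pi_{\theta'}}$ and set
\begin{equation}\label{eq:g}
g:=H\big(\nabla r(z^{\rm E};\theta')-\nabla r(z^{\rm A};\theta')\big).
\end{equation}
For the second we differentiate at a random intermediate point, as \cite{Shen} does for policy gradients. Draw $\xi$ uniformly from $[0,1]$, and let $\bar\pi$ be the optimal policy for the reward $(1-\xi)r_\theta+\xi r_{\theta'}$. Draw $(s,a)\sim d^{\bar\pi}$ and a second action $a'\sim\bar\pi(\cdot|s)$. Then draw $x,y\sim d^{\bar\pi}(\cdot|s,a)$ and $y'\sim d^{\bar\pi}(\cdot|s,a')$ independently, and set
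\begin{equation}\label{eq:Delta}
\Delta:=g-H\big(\nabla r(z^{\rm E};\theta)-\nabla r(z^{\rm A};\theta)\big)-H^3\big(r(x;\theta')-r(x;\theta)\big)\big(\nabla r(y;\theta)-\nabla r(y';\theta)\big).
\end{equation}
Theorem \ref{thm:sampler} lets us make all of these draws exactly. No importance weights or second derivatives are involved.

\begin{lemma}\label{lem:grad}
Let Assumptions \ref{as:bound} and \ref{as:lip} hold, and put $\Gamma:=2HL_r$ and $L_c:=2HL_g+2H^3L_r^2$. For $\theta,\theta'\in\Theta$,
\[
\E[g]=\nabla\hL(\theta'),\qquad \E[\Delta]=\nabla\hL(\theta')-\nabla\hL(\theta),\qquad \|g\|\le\Gamma,\qquad\|\Delta\|\le L_c\|\theta'-\theta\|.
\]
In particular, $\nabla\hL$ is bounded by $\Gamma$ and is $L_c$-Lipschitz on $\Theta$.
\end{lemma}

Alg.~\ref{alg:main} combines the two steps. There $\Pi_\Theta$ and $\Pi_\Gamma$ are the Euclidean projections onto $\Theta$ and onto the centered ball of radius $\Gamma$, and
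\[
\alpha:=\frac{1}{4L_c(K^{1/3}+12H^2)},\qquad \beta:=K^{-2/3},\qquad k_0:=\lceil H\log(1+16H^3C_r)\rceil,
\]
\begin{equation}\label{eq:delta}
\delta:=\eapp+\frac{H^2\eapp^2}{2}+\frac1{8H^2}.
\end{equation}
The {\em critic-free} version omits the warm start and all policy steps. It runs Alg.~\ref{alg:act} with $q=0$ and the coin of Lemma \ref{lem:coin}(a).

\begin{algorithm}[h]
\caption{Maximum Likelihood IRL with Exact Simulation}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\theta_0\in\Theta$ and the number of iterations $K$.
\State \textbf{Warm Start:} Obtain $\pi_0$ from the uniform policy by $k_0$ steps \eqref{eq:spi} under the reward $r_{\theta_0}$.
\For{$k=0,\dots,K-1$}
\State \textbf{Policy Step:} Compute $\hQ_k$ and $\pi_{k+1}$ by \eqref{eq:spi}.
\State \textbf{Sampler:} Below, draw actions by $\Act(\cdot,1)$ with $q=\hQ_k$ and the coin of Lemma \ref{lem:coin}(b).
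\If{$k=0$}
\State Let $m_0$ be the mean of $\lceil K^{1/3}\rceil$ independent copies of \eqref{eq:g} with $\theta'=\theta_0$.
\Else
\State Draw $(g_k,\Delta_k)$ from \eqref{eq:g}--\eqref{eq:Delta} with $(\theta,\theta')=(\theta_{k-1},\theta_k)$.
\State Set $m_k:=\Pi_\Gamma\big[(1-\beta)(m_{k-1}+\Delta_k)+\beta g_k\big]$.
\EndIf
\State \textbf{Reward Step:} $\theta_{k+1}:=\Pi_\Theta[\theta_k+\alpha m_k]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

The coin of Lemma \ref{lem:coin}(b) is valid only if the guess is $\delta$-accurate. One policy step per iteration is enough to ensure this on every sample path.

\begin{lemma}\label{lem:track}
Under Assumptions \ref{as:bound} and \ref{as:lip}, we have $\|\hQ_k-Q_{\bar r}\|_\infty\le\delta$ for every $k\ge0$ and every convex combination $\bar r$ of $r_{\theta_{k-1}}$ and $r_{\theta_k}$, where $\theta_{-1}:=\theta_0$.
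\end{lemma}

We can now state the main result, which is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bound} and \ref{as:lip} hold, and let $K\ge1$ and $\eapp\ge0$ be arbitrary. Both versions of Alg.~\ref{alg:main} have the following properties.
\begin{enumerate}
\item[(a)] The policy that generates $z^{\rm A}$ at iteration $k$ is exactly $\pi_{\theta_k}$.
\item[(b)] The iterates satisfy
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=1}^{K}\E\big[\cG(\theta_k)^2\big]\le\frac{88HC_rL_c+92H^2L_r^2}{K^{2/3}}+\frac{1056H^3C_rL_c}{K}.
\end{equation}
\item[(c)] In expectation, a run makes at most $10HNMK$ simulator calls and $36HNK$ reward queries. With a critic, which is called $K+k_0$ times,
\[
N=e^{8\delta H^2},\qquad M=68(8+HC_r/\delta)^2\le4352(1+H^3C_r)^2,
\]
and $N<8$ whenever $\eapp\le(1-\gamma)^2/8$. In the critic-free version, $N=e^{C_rH^2}$ and $M=1$.
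\end{enumerate}
\end{theorem}

Part (a) makes the policy error in \eqref{eq:old} equal to zero, with the policy now given by a sampling procedure. Part (b) replaces the gradient bound in \eqref{eq:old} by $\cO(K^{-2/3})$. None of the constants involves $\cS$, $|\cA|$, $p$ or a mixing time. The arithmetic does depend on $p$, and each softmax of $\hQ_k$ takes $|\cA|$ evaluations, as in \cite{ZHG}.

\medskip
\noindent{\bf Remark 2:} The proof uses nothing about $d^{\cD}$ except that it can be sampled. Replacing it by $d^{\pi^{\rm E}}$, where $\pi^{\rm E}$ is the expert's policy, turns \eqref{eq:obj} into the population likelihood \cite[Sec.~3]{ZHG}. So \eqref{eq:rate} also holds for the population likelihood if each of the at most $2K$ draws $z^{\rm E}$ comes from a new expert trajectory.

\medskip
The next theorem shows that no first-order method has a better exponent under the same assumptions, even if it knows the dynamics.

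\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$ and positive $C_r,L_r,L_g,\eapp$. There is $c_0>0$ such that the following holds for all sufficiently large $K$. Consider any randomized algorithm that is given $(\cS,\cA,P,\rho,\cD,\Theta)$, may call the critic without limit, makes at most $K$ reward queries in expectation, and outputs $\theta_{\rm out}\in\Theta$. There exist an instance satisfying Assumptions \ref{as:bound} and \ref{as:lip}, and a critic of accuracy $\eapp$, for which $\E[\cG(\theta_{\rm out})^2]\ge c_0K^{-2/3}$.
\end{theorem}

The proof, in Appendix \ref{app:lower}, adapts the chain construction of \cite{Carmon} and follows \cite{Arjevani} in adding noise at the first undiscovered link. The lower bound of the same order in \cite{Arjevani} assumes only mean-squared smoothness, while here each function $r(z;\cdot)$ must be bounded, Lipschitz and smooth. To achieve this we spread each hidden direction thinly over all states. We recall this device from work on finite-sum lower bounds, under the name ``dense weak hiding'', and claim no priority for it.

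\medskip
\noindent{\bf Remark 3:} In the hard instances, $\Theta$ is compact and $p$ grows with $K$. Theorem \ref{thm:lower} does not rule out a faster rate for fixed $p$, or for $\Theta=\R^p$, or when only simulator calls are counted.

\section{The Case of Linear Rewards}\label{sec:linear}

Suppose that $r(z;\theta)=\phi(z)^\top\theta$ and that $\Theta$ is compact. Formulas \eqref{eq:gradL} and \eqref{eq:J} in the Appendix show that $-\nabla^2\hL(\theta)$ is the discounted information matrix
\[
I(\theta):=H\,\E_{s\sim d^{\pi_\theta}}\big[\Cov_{a\sim\pi_\theta(\cdot|s)}\big(U^{\pi_\theta}\phi(s,a)\big)\big].
\]
Since \eqref{eq:g} has no bias, the classical analysis of stochastic approximation \cite{NJLS} applies directly and gives convergence of the last iterate to the maximizer.

\begin{corollary}\label{cor:linear}
Let Assumptions \ref{as:bound} and \ref{as:lip} hold, and let all eigenvalues of $I(\theta)$ be at least $\nu>0$ on $\Theta$. Let $\widehat\theta$ maximize $\hL$ on $\Theta$. Set $\theta_{k+1}:=\Pi_\Theta[\theta_k+g_k/(\nu(k+1))]$, where $g_k$ is \eqref{eq:g} at $\theta_k$, drawn with the critic-free sampler. Then, for $K\ge1$,
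\[
\E\|\theta_K-\widehat\theta\|^2\le\frac{\Gamma^2}{\nu^2K},\qquad \E\|\log\pi_{\theta_K}-\log\pi_{\widehat\theta}\|_\infty^2\le\frac{\Gamma^4}{\nu^2K}.
\]
\end{corollary}

\noindent{\bf Proof:} Strong concavity and the optimality of $\widehat\theta$ give $\langle\nabla\hL(\theta),\theta-\widehat\theta\rangle\le-\nu\|\theta-\widehat\theta\|^2$. Hence $\varepsilon_k:=\nu^2\Gamma^{-2}\E\|\theta_k-\widehat\theta\|^2$ satisfies $\varepsilon_{k+1}\le\frac{k-1}{k+1}\varepsilon_k+(k+1)^{-2}$. This gives $\varepsilon_1\le1$, and $\varepsilon_k\le1/k$ by induction. By Lemma \ref{lem:pert}(a), $\log\pi_\theta=Q_\theta-V_\theta$ is $\Gamma$-Lipschitz in $\theta$, which gives the second bound. \hfill$\blacksquare$

\section{Conclusions}

With a simulator, the optimal policy of an entropy-regularized MDP can be sampled exactly, at an expected cost that does not depend on the state space. In structural estimation this removes the error floor caused by inexact policy evaluation and leads to the dimension-free rate $K^{-2/3}$. Our results are theoretical, and we have not tried to optimize the powers of $1/(1-\gamma)$. It remains open whether a critic that is accurate only on average is enough for polynomial cost, and whether the lower bound extends to $\Theta=\R^p$.

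\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}

We use Hoeffding's lemma in the form
\begin{equation}\label{eq:hoeff}
0\le\log\E[e^X]-\E[X]\le\epsilon^2/2\qquad\text{whenever }|X|\le\epsilon.
\end{equation}
For policies and their differences, put $\|\pi\|_*:=\sup_s\sum_a|\pi(a|s)|$.

\begin{lemma}[{\cite[Theorem 1]{Huber}}]\label{lem:huber}
For $C>1$ and $\epsilon\in(0,1)$ there is a randomized algorithm with the following property. Given independent Bernoulli variables with an unknown mean $p_0\le(1-\epsilon)/C$, it returns a Bernoulli variable with mean $Cp_0$, and it reads at most $9.5\,C/\epsilon$ of them in expectation.
\end{lemma}

\begin{lemma}\label{lem:pert}
Let $r,b,f$ be bounded functions of $z$, and let $\pi,\pi'$ be policies.
\begin{enumerate}
\item[(a)] $\|V_{r+b}-V_r\|_\infty\le\|Q_{r+b}-Q_r\|_\infty\le H\|b\|_\infty$.
\item[(b)] Both $\|Q_{r+b}-Q_r-U^{\pi_r}b\|_\infty$ and $\|V_{r+b}-V_r-\pi_rU^{\pi_r}b\|_\infty$ are at most $H^3\|b\|_\infty^2$. Consequently $\pi^u:=\pi_{r+ub}$ is differentiable in $u$ for the norm $\|\cdot\|_*$ and satisfies \eqref{eq:rep}.
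\item[(c)] $\|U^{\pi'}f-U^\pi f\|_\infty\le H^2\|f\|_\infty\|\pi'-\pi\|_*$ and $\E_{d^{\pi'}}[f]-\E_{d^\pi}[f]=\E_{s\sim d^\pi}\big[((\pi'-\pi)U^{\pi'}f)(s)\big]$.
\end{enumerate}
\end{lemma}

By monotonicity of the Bellman operator, $0\le r\le C_r$ implies
\begin{equation}\label{eq:range}
0\le V_r-H\log|\cA|\le HC_r.
\end{equation}
The soft value of the uniform policy obeys the same bounds. Lemmas \ref{lem:coin}, \ref{lem:grad}, \ref{lem:track} and \ref{lem:pert} are proved in Appendix \ref{app:lemmas}.

\section{Proof of Theorem \ref{thm:sampler}}\label{app:sampler}

\subsection{Termination and Cost}
Each Poisson point produces $1+\tau$ recursive calls, $\tau$ rollout transitions and one coin flip. This proves the last sentence of the theorem. It also shows that the tree of calls is determined by the Poisson points and the times $\tau$. Their laws do not depend on states, actions or coins, so the tree can be drawn in advance.

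Let $n_j(u)$ be the expected number of calls at depth $j$ below a call at time $u$. Then $n_0(u)=1$ and
\[
n_{j+1}(u)=\lambda H\,\E[1+\tau]\int_0^un_j(w)\,dw=\lambda H^2\int_0^un_j(w)\,dw.
\]
Hence $n_j(u)=(\lambda H^2u)^j/j!$, and the expected size of the tree is $\exp(\lambda H^2u)$. In particular, the tree is almost surely finite.

\subsection{Law of the Output}
Let $\chi_u(a|s)$ be the probability that $\Act(s,u)$ returns $a$. The probability of returning $a$ with a tree of depth at most $j$ is jointly measurable in $(u,s)$, by induction on $j$, and so is its limit $\chi_u(a|s)$. Since the procedure terminates, $\chi_u$ is a policy.

Fix $s$. Given the Poisson points, the challenges are independent of each other and of the initial draw. In a challenge at time $w$, the challenger has law $\chi_w(\cdot|s)$. The rollout follows the stationary policy $\chi_w$, because every call uses fresh randomness. The challenge therefore proposes $a$ and succeeds with probability $\chi_w(a|s)\,U^{\chi_w}c(s,a)/H$. By the marking theorem, the successful challenges with the different actions $a$ form independent Poisson processes with intensities
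\[
\Lambda_w(a):=\lambda\,\chi_w(a|s)\,U^{\chi_w}c(s,a).
\]
Put $\bar\Lambda_w:=\sum_a\Lambda_w(a)\le\lambda H$. The output is the last successful challenger, or the initial draw if there is none. Thus
\[
\chi_u(a|s)=\mu(a|s)\,e^{-\int_0^u\bar\Lambda_t\,dt}+\int_0^u\Lambda_w(a)\,e^{-\int_w^u\bar\Lambda_t\,dt}\,dw.
\]
The right side is absolutely continuous in $u$, with derivative $\Lambda_u(a)-\bar\Lambda_u\chi_u(a|s)$ almost everywhere. Equivalently,
\begin{equation}\label{eq:integral}
\chi_u=\mu+\int_0^u\Phi(\chi_w)\,dw,\qquad\Phi(\pi)(a|s):=\lambda\,\pi(a|s)\big(U^\pi c(s,a)-(\pi U^\pi c)(s)\big).
\end{equation}

The path $\pi^u$ satisfies the same equation. Indeed, $Q_{r^0}=q$ by \eqref{eq:path}, so $\pi^0=\mu$. Since $\lambda c-b$ is constant, the right side of \eqref{eq:rep} equals $\Phi(\pi^u)$.

It remains to prove uniqueness. Write $A^\pi:=U^\pi c-\pi U^\pi c$. Since $0\le c\le1$, we have $0\le U^\pi c\le H$ and $\|A^\pi\|_\infty\le H$. Lemma \ref{lem:pert}(c) gives $\|A^{\pi'}-A^\pi\|_\infty\le(2H^2+H)\|\pi'-\pi\|_*$. Therefore
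\[
\|\Phi(\pi)\|_*\le\lambda H,\qquad\|\Phi(\pi')-\Phi(\pi)\|_*\le4\lambda H^2\|\pi'-\pi\|_*.
\]
By the first bound, $\varphi(u):=\|\chi_u-\pi^u\|_*$ is continuous. By the second bound and \eqref{eq:integral}, $\varphi(u)\le4\lambda H^2\int_0^u\varphi(w)\,dw$. Gr\"onwall's inequality gives $\varphi\equiv0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Proof of Parts (a) and (c)}
Every reward passed to the sampler at iteration $k$ is a convex combination of $r_{\theta_{k-1}}$ and $r_{\theta_k}$, so it takes values in $[0,C_r]$. By Lemmas \ref{lem:coin} and \ref{lem:track} the coins are valid, with $\lambda=8\delta$ when a critic is used and $\lambda=C_r$ otherwise. Theorem \ref{thm:sampler} then shows that all draws in \eqref{eq:g}--\eqref{eq:Delta} have the stated laws, conditionally on the past and on $\hQ_k$. This proves (a).

One pair $(g,\Delta)$ needs on average $H$ actions for $z^{\rm A}$, $H$ for $(s,a)$, one for $a'$, and $H-1$ for each of $x,y,y'$. It therefore makes at most $5HN$ calls to $\Act$ in expectation, counting recursive calls, where $N=e^{\lambda H^2}$. Each call accounts for at most one simulator call or one coin flip. A flip uses at most $M$ simulator calls in conditional expectation, and at most two reward queries. Evaluating \eqref{eq:g}--\eqref{eq:Delta} takes eight more queries.

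A run costs no more than $K-1+\lceil K^{1/3}\rceil\le2K$ such pairs, which gives the stated totals. The bound on $M$ follows from $\delta\ge1/(8H^2)$. If $\eapp\le1/(8H^2)$, then $8\delta H^2\le2+1/16<\log8$.

\subsection{Proof of Part (b)}
Define $e_k:=m_k-\nabla\hL(\theta_k)$ and $h_k:=(\theta_{k+1}-\theta_k)/\alpha$, and put
\[
X:=\frac1K\sum_{k<K}\E\|h_k\|^2,\qquad Y:=\frac1K\sum_{k<K}\E\|e_k\|^2,\qquad W:=\frac{2HC_r}{\alpha K},\qquad Z:=\frac{\Gamma^2}{K^{2/3}}.
\]
The stepsize satisfies $\alpha L_c\le\sqrt\beta/4\le1/4$.

We first bound $Y$. For $k\ge1$, let $\widetilde\Delta_k$ and $\widetilde g_k$ be $\Delta_k$ and $g_k$ minus their conditional means given the past. Then
\begin{align*}
\E\|e_k\|^2&\overset{(i)}{\le}\E\big\|(1-\beta)e_{k-1}+(1-\beta)\widetilde\Delta_k+\beta\widetilde g_k\big\|^2\\
&\overset{(ii)}{\le}(1-\beta)\E\|e_{k-1}\|^2+2\alpha^2L_c^2\,\E\|h_{k-1}\|^2+2\beta^2\Gamma^2.
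\end{align*}
Step (i) uses the means in Lemma \ref{lem:grad} and the fact that $\Pi_\Gamma$ is nonexpansive and fixes $\nabla\hL(\theta_k)$. Step (ii) uses the orthogonality of the centered terms to $e_{k-1}$ and the norm bounds in Lemma \ref{lem:grad}. We also have $\E\|e_0\|^2\le\Gamma^2K^{-1/3}$. Summing over $k$ and dividing by $\beta K$ yields
\begin{equation}\label{eq:Y}
Y\le\frac{\Gamma^2K^{-1/3}}{\beta K}+\frac{2\alpha^2L_c^2}{\beta}X+2\beta\Gamma^2\le\frac X8+3Z.
\end{equation}

We next bound $X$. The optimality condition for $\Pi_\Theta$ is
\begin{equation}\label{eq:normal}
m_k-h_k\in N_\Theta(\theta_{k+1}),
\end{equation}
and testing it against $\theta_k\in\Theta$ gives $\langle m_k,h_k\rangle\ge\|h_k\|^2$. By smoothness and Young's inequality,
\[
\hL(\theta_{k+1})-\hL(\theta_k)\ge\alpha\langle m_k-e_k,h_k\rangle-\frac{L_c\alpha^2}2\|h_k\|^2\ge\frac{3\alpha}8\|h_k\|^2-\frac\alpha2\|e_k\|^2.
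\]
By Assumption \ref{as:bound} and \eqref{eq:range}, any two values of $\hL$ differ by at most $2HC_r$. Summing over $k$ gives $\frac38X\le W+\frac12Y$. Together with \eqref{eq:Y}, this implies
\[
X\le\tfrac{16}5W+\tfrac{24}5Z,\qquad Y\le\tfrac25W+\tfrac{18}5Z.
\]

Finally, \eqref{eq:normal} and smoothness give
\[
\cG(\theta_{k+1})\le\|\nabla\hL(\theta_{k+1})-m_k+h_k\|\le\|e_k\|+(1+\alpha L_c)\|h_k\|\le\|e_k\|+\tfrac54\|h_k\|.
\]
The left side of \eqref{eq:rate} is therefore at most $2Y+\frac{25}8X\le11W+23Z$. Substituting $W=8HC_rL_c(K^{-2/3}+12H^2K^{-1})$ and $Z=4H^2L_r^2K^{-2/3}$ gives \eqref{eq:rate}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{A Family of Smooth Functions}
Let $T$ be a large integer and $n:=T^2$. Let $\Theta$ be the set of all $\theta=(\theta^{(1)},\dots,\theta^{(T)})$ with $\theta^{(j)}\in\R^n$ and $\|\theta^{(j)}\|\le1$. Draw independent uniform sign vectors $\sigma^{(1)},\dots,\sigma^{(T)}\in\{\pm1\}^n$. Put $x_0:=1$ and $x_j:=\langle\sigma^{(j)},\theta^{(j)}\rangle/T$, so that $|x_j|\le1$ on $\Theta$.

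Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. With $\Psi_j:=\psi(x_j)^2$, $S_j:=\sum_{l=j}^T\Psi_l$ and $w_j:=\Psi_{j-1}e^{-S_j}$, define
\begin{equation}\label{eq:hard}
F:=\frac1T\sum_{j=1}^T\Psi_{j-1}(1+x_j),\qquad f_i:=F+\sum_{j=1}^Tw_j\Big(\sigma^{(j)}_i\theta^{(j)}_i-\frac{x_j}T\Big),\quad i=1,\dots,n.
\end{equation}
The average of $\sigma^{(j)}_i\theta^{(j)}_i$ over $i$ is $x_j/T$, so $\frac1n\sum_if_i=F$.

We claim that $|f_i|$, $\|\nabla f_i\|$ and $\|\nabla^2f_i\|_{\rm op}$ are bounded on $\Theta$ by a constant that depends only on $\psi$. Below, $C$ denotes such constants. The intervals $[S_j,S_{j-1}]$ have lengths $\Psi_{j-1}\le1$ and disjoint interiors, so
\begin{equation}\label{eq:tele}
\sum_{j=1}^Tw_j(1+S_j)\le\int_0^\infty(1+t)e^{1-t}\,dt=2e.
\end{equation}
Let dots denote derivatives along a unit direction whose blocks have norms $\omega_1,\dots,\omega_T$, and put $\omega_0:=0$. Then $|\dot x_j|\le\omega_j$, so $|\dot\Psi_j|\le C\sqrt{\Psi_j}\,\omega_j$ and $|\ddot\Psi_j|\le C\omega_j^2$. Since $\sum_j\omega_j^2=1$, the Cauchy--Schwarz inequality gives $|\dot S_j|\le C\sqrt{S_j}$, and we also have $|\ddot S_j|\le C$. Now
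\[
\dot w_j=(\dot\Psi_{j-1}-\Psi_{j-1}\dot S_j)e^{-S_j},\qquad
\ddot w_j=\big(\ddot\Psi_{j-1}-2\dot\Psi_{j-1}\dot S_j+\Psi_{j-1}(\dot S_j^2-\ddot S_j)\big)e^{-S_j}.
\]
By Young's inequality, $w_j+|\dot w_j|+|\ddot w_j|\le C\big(\omega_{j-1}^2+w_j(1+S_j)\big)$. By \eqref{eq:tele}, the sum over $j$ is at most $C$. The factor multiplying $w_j$ in \eqref{eq:hard} is linear, and both it and its derivative are at most $2$ in absolute value. Finally, $F$ is an average of functions whose derivatives of order at most two are bounded by $C$. This proves the claim.

\subsection{The Estimation Problem}
Let $\cS=\{1,\dots,n\}$ with every state absorbing, let $\cA=\{0,1\}$, and let $\rho$ be uniform. The set $\cD$ contains one trajectory for each state, in which action $1$ is always taken. Set
\[
r(i,1;\theta):=\frac{C_r}2+\kappa f_i(\theta),\qquad r(i,0;\theta):=\frac{C_r}2+\log\big(2-e^{\kappa f_i(\theta)}\big).
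\]
By the claim, we can choose $\kappa>0$, independent of $T$ and of the signs, such that Assumptions \ref{as:bound} and \ref{as:lip} hold and $|r-C_r/2|\le\eapp/H$. Let the critic return the soft Q-function of the given policy under the constant reward $C_r/2$. This critic has accuracy $\eapp$ and does not depend on the signs.

Since $\sum_ae^{r(i,a;\theta)}=2e^{C_r/2}$, we have $V_\theta\equiv H(C_r/2+\log2)$. Hence $\hL=H(\kappa F-\log2)$. We now show that
\begin{equation}\label{eq:large}
x_T\le1/2\quad\Longrightarrow\quad\cG(\theta)^2\ge\tfrac34(H\kappa/T)^2.
\end{equation}
Let $j\ge1$ be the first index with $x_j\le1/2$, so that $\Psi_{j-1}=1$. The $j$th block of $\nabla F$ is $\eta\,\sigma^{(j)}/T$, where $\eta:=\partial F/\partial x_j$. We have $\eta\ge1/T$, because $\psi^2$ is nondecreasing and every $1+x_l$ is nonnegative. The $j$th block of a normal vector is either zero, or $t\theta^{(j)}$ with $t\ge0$ and $\|\theta^{(j)}\|=1$. In the latter case,
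\[
\|\eta\,\sigma^{(j)}/T-t\theta^{(j)}\|^2=\eta^2-2\eta tx_j+t^2\ge\eta^2-\eta t+t^2\ge\tfrac34\eta^2,
\]
and in the former case the squared distance is $\eta^2$. This proves \eqref{eq:large}.

\subsection{Information Revealed by the Queries}
For $1\le J\le T$, let $f_i^{[J]}$ be $f_i$ with $\Psi_l$ replaced by $0$ for all $l\ge J$. In this function, the terms of \eqref{eq:hard} with $j>J$ vanish, and the two terms with $j=J$ add up to $\Psi_{J-1}\big(1/T+\sigma_i^{(J)}\theta_i^{(J)}\big)$. So $f_i^{[J]}$ depends only on $\sigma^{(1)},\dots,\sigma^{(J-1)}$ and the single sign $\sigma_i^{(J)}$. It obeys the same bounds as $f_i$. It coincides with $f_i$ near any point where $x_l<1/4$ for all $l\ge J$.

Put $n':=\lfloor n/64\rfloor$, and let $T$ be the least integer with $n'T\ge4(K+1)$. Then $T$ is of order $K^{1/3}$. Count the output as one more query, and split the first $n'T$ queries into $T$ consecutive phases of length $n'$. Consider a modified run, with the same internal randomness, in which the queries of phase $J$ are answered using $f_i^{[J]}$ in place of $f_i$.

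Take a query of phase $J$ in the modified run. Condition on the internal randomness, on $\sigma^{(1)},\dots,\sigma^{(J-1)}$, and on the at most $n'$ entries of $\sigma^{(J)}$ used in earlier answers. The query point is then fixed, and all other signs are independent and uniform. Let $l\ge J$. By the Cauchy--Schwarz inequality, the known signs contribute at most $\sqrt{n'}/T\le1/8$ to $x_l$. By Hoeffding's inequality, the other signs contribute $1/8$ or more with probability at most $e^{-n/128}$.

There are at most $n'T^2\le n^2$ pairs of a query and an index $l$, and $n^2e^{-n/128}\le1/4$ for large $K$. So with probability at least $3/4$, every query of every phase $J$ has $x_l<1/4$ for all $l\ge J$. On this event the true and modified runs agree on the first $n'T$ queries, by induction, and all these queries have $x_T<1/4$.

By Markov's inequality, the output of the true run is among its first $n'T$ queries with probability at least $3/4$. Hence \eqref{eq:large} applies to $\theta_{\rm out}$ with probability at least $1/2$. For some choice of the signs we therefore have $\E[\cG(\theta_{\rm out})^2]\ge\frac38(H\kappa/T)^2\ge c_0K^{-2/3}$. \hfill$\blacksquare$

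\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:coin}}
For (a), $q=0$ gives $b=r+\gamma\log|\cA|$. A Bernoulli variable with mean $r(z)/C_r$ is therefore a $C_r$-coin.

For (b), draw $s'\sim P(\cdot|z)$ and set $\zeta:=r(z)+\gamma v(s')-q(z)$, which has mean $b(z)$. By \eqref{eq:bellman},
\[
\zeta=\gamma\big(V_r(s')-PV_r(z)\big)+\gamma(v-V_r)(s')+(Q_r-q)(z).
\]
The first term has mean zero and, by \eqref{eq:range}, absolute value at most $HC_r$. Each of the other two is at most $\delta$ in absolute value. Thus $|b(z)|\le2\delta$ and $|\zeta|\le B:=HC_r+8\delta$. Put $\eta:=\delta/B<1/8$.

Returning $1$ with probability $\frac12+\frac{\zeta}{2B}$ takes one simulator call and gives a Bernoulli variable with mean $p_0=\frac12+\frac{b(z)}{2B}\le\frac12+\eta$. We amplify its bias by alternating multiplications and complements, in the manner of \cite{NP}.

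First apply Lemma \ref{lem:huber} with $C=2/(1+4\eta)$ and $\epsilon=2\eta/(1+4\eta)$, and complement the result. This takes at most $9.5/\eta$ simulator calls in expectation and gives the mean
\[
p_1=1-\frac{2p_0}{1+4\eta}=\frac{4\eta-b(z)/B}{1+4\eta}.
\]
Then apply Lemma \ref{lem:huber} to independent copies of this variable, with $C=(1+4\eta)/(8\eta)$ and $\epsilon=1/4$. This is allowed because $Cp_1=\frac12-\frac{b(z)}{8\delta}\le\frac34$, and it reads at most $38C\le7.125/\eta$ copies in expectation. The complement of the result has mean $c(z)=\frac12+\frac{b(z)}{8\delta}$, so it is an $8\delta$-coin. By Wald's identity, its expected cost is at most $68/\eta^2=68(8+HC_r/\delta)^2$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:grad}}
By Assumption \ref{as:lip}, $r_{\theta'}-r_\theta=\langle\nabla r_\theta,\theta'-\theta\rangle+\cO(\|\theta'-\theta\|^2)$ uniformly in $z$. Lemma \ref{lem:pert}(b) then recovers the gradient formula of \cite{ZHG}:
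\begin{equation}\label{eq:gradL}
\nabla\hL(\theta)=H\,\E_{d^{\cD}}[\nabla r_\theta]-H\,\E_{d^{\pi_\theta}}[\nabla r_\theta].
\end{equation}
This gives the mean of $g$.

Now put $b:=r_{\theta'}-r_\theta$, $f:=\nabla r_\theta$, $\pi^u:=\pi_{r_\theta+ub}$ and $J(u):=H\,\E_{d^{\pi^u}}[f]$. We apply Lemma \ref{lem:pert} to each coordinate of $f$ and obtain
\begin{align}
J'(u)&\overset{(i)}{=}\lim_{w\to u}H\,\E_{s\sim d^{\pi^u}}\Big[\Big(\frac{\pi^w-\pi^u}{w-u}\,U^{\pi^w}f\Big)(s)\Big]\nonumber\\
&\overset{(ii)}{=}H\,\E_{s\sim d^{\pi^u}}\Big[\Cov_{a\sim\pi^u(\cdot|s)}\big(U^{\pi^u}b(s,a),\,U^{\pi^u}f(s,a)\big)\Big]\label{eq:J}\\
&\overset{(iii)}{=}H^3\,\E\big[b(x)(f(y)-f(y'))\,\big|\,\xi=u\big].\nonumber
\end{align}
Step (i) is the identity in Lemma \ref{lem:pert}(c). Step (ii) uses \eqref{eq:rep} and the uniform convergence of $U^{\pi^w}f$ to $U^{\pi^u}f$. For (iii), note that $a$ and $a'$ are independent draws from $\pi^u(\cdot|s)$ given $s$. Given $(s,a,a')$, the variables $Hb(x)$, $Hf(y)$ and $Hf(y')$ are independent, with means $U^{\pi^u}b(s,a)$, $U^{\pi^u}f(s,a)$ and $U^{\pi^u}f(s,a')$.

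Since $J'$ is bounded, the last product in \eqref{eq:Delta} has mean $\int_0^1J'(u)\,du=J(1)-J(0)$. Therefore
\[
\E[\Delta]=\nabla\hL(\theta')-\big(H\,\E_{d^{\cD}}[f]-J(1)\big)-\big(J(1)-J(0)\big)=\nabla\hL(\theta')-\nabla\hL(\theta).
\]
The norm bounds follow from Assumption \ref{as:lip} and $\|b\|_\infty\le L_r\|\theta'-\theta\|$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:track}}
We follow the contraction argument of \cite{Cen,ZHG}, but use \eqref{eq:hoeff} so that the critic's error accumulates quadratically. Number the warm start steps $k=-k_0,\dots,-1$, and set $\theta_k:=\theta_0$ for these $k$. Since $\|m_k\|\le\Gamma$ on every sample path, $\|r_{\theta_{k+1}}-r_{\theta_k}\|_\infty\le\omega:=2\alpha HL_r^2$. Let $E_k:=\|V_{\theta_k}-V_k\|_\infty$. By \eqref{eq:range}, $E_{-k_0}\le HC_r$.

Fix $k$ and the reward $r_{\theta_k}$. Write $\cT V:=\lse(r_{\theta_k}+\gamma PV)$, $\pi':=\pi_{k+1}$ and $\kappa:=\eapp^2/2$, and let $V'$ be the soft value of $\pi'$. Since $\mathcal H(\pi')=\lse\hQ_k-\pi'\hQ_k$, inequality \eqref{eq:hoeff} gives
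\[
\cT V_k-\cT^{\pi'}V_k=\log\big(\pi'e^{Q_k-\hQ_k}\big)-\pi'(Q_k-\hQ_k)\le\kappa.
\]
We also have $\cT V_k\ge\cT^{\pi_k}V_k=V_k$. It follows that $V'-V_k=\sum_{t\ge0}(\gamma\pi'P)^t(\cT^{\pi'}V_k-V_k)\ge-H\kappa$, and then
\[
V'=\cT^{\pi'}V'\ge\cT^{\pi'}V_k-\gamma H\kappa\ge\cT V_k-H\kappa.
\]
The operator $\cT$ is a $\gamma$-contraction with fixed point $V_{\theta_k}$, so $0\le V_{\theta_k}-V'\le\gamma E_k+H\kappa$. Changing the reward to $r_{\theta_{k+1}}$ moves each of these two values by at most $H\omega$. Thus $E_{k+1}\le\gamma E_k+H\kappa+2H\omega$, and for $k\ge0$,
\[
E_k\le\gamma^{k_0}HC_r+H^2\kappa+2H^2\omega.
\]
By \eqref{eq:spi} and Lemma \ref{lem:pert}(a),
\[
\|\hQ_k-Q_{\bar r}\|_\infty\le\eapp+\gamma E_k+H\omega\le\eapp+\frac{H^2\eapp^2}2+\gamma^{k_0}HC_r+3H^2\omega.
\]
Since $\gamma^{k_0}\le e^{-k_0/H}$, the third term is at most $1/(16H^2)$. The fourth term is $6\alpha H^3L_r^2\le3\alpha L_c\le1/(16H^2)$. The sum is therefore at most the number $\delta$ in \eqref{eq:delta}. \hfill$\blacksquare$

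\subsection{Proof of Lemma \ref{lem:pert}}
Put $D:=Q_{r+b}-Q_r$. By \eqref{eq:bellman},
\[
V_{r+b}-V_r=\log(\pi_re^D),\qquad D=b+\gamma P\log(\pi_re^D).
\]
Since $|\log(\pi_re^D)|\le\|D\|_\infty$, part (a) follows.

By \eqref{eq:hoeff} and (a), $\log(\pi_re^D)=\pi_rD+R$ with $0\le R\le H^2\|b\|_\infty^2/2$. Hence $D=U^{\pi_r}(b+\gamma PR)$ and $V_{r+b}-V_r=\pi_rD+R$, which gives both bounds in (b). These bounds show that $\log\pi^u=Q_{r+ub}-V_{r+ub}$ is differentiable in the supremum norm, with derivative $U^{\pi^u}b-\pi^uU^{\pi^u}b$. Exponentiating gives \eqref{eq:rep}.

For (c), put $G:=\pi'U^{\pi'}f-\pi U^\pi f$. Then
\[
U^{\pi'}f-U^\pi f=\gamma PG,\qquad G=(\pi'-\pi)U^{\pi'}f+\gamma\pi PG,
\]
so $G=\sum_{t\ge0}(\gamma\pi P)^t(\pi'-\pi)U^{\pi'}f$. Taking the supremum norm gives the first claim. Integrating against $\rho$ and dividing by $H$ gives the second. \hfill$\blacksquare$

\begin{thebibliography}{99}\small
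\bibitem{Rust} J. Rust, ``Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher,'' {\em Econometrica}, 1987.
\bibitem{HM} V. J. Hotz and R. A. Miller, ``Conditional choice probabilities and the estimation of dynamic models,'' {\em Review of Economic Studies}, 1993.
\bibitem{HMSS} V. J. Hotz, R. A. Miller, S. Sanders and J. Smith, ``A simulation estimator for dynamic models of discrete choice,'' {\em Review of Economic Studies}, 1994.
\bibitem{AM} V. Aguirregabiria and P. Mira, ``Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models,'' {\em Econometrica}, 2002.
\bibitem{Ziebart} B. D. Ziebart, A. Maas, J. A. Bagnell and A. K. Dey, ``Maximum entropy inverse reinforcement learning,'' {\em AAAI}, 2008.
\bibitem{ZHG} S. Zeng, M. Hong and A. Garcia, ``Structural estimation of Markov decision processes in high-dimensional state space with finite-time guarantees,'' arXiv:2210.01282.
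\bibitem{ZLGH} S. Zeng, C. Li, A. Garcia and M. Hong, ``Maximum-likelihood inverse reinforcement learning with finite-time guarantees,'' {\em NeurIPS}, 2022.
\bibitem{Renard} T. Renard, A. Schlaginhaufen, T. Ni and M. Kamgarpour, ``Convergence of a model-free entropy-regularized inverse reinforcement learning algorithm,'' arXiv:2403.16829.
\bibitem{Zhang} R. Zhang, S. Zeng, C. Li, A. Garcia and M. Hong, ``Understanding inverse reinforcement learning under overparameterization: Non-asymptotic analysis and global optimality,'' arXiv:2503.17865.
\bibitem{Saxena} N. Saxena, M. Gaur and V. Aggarwal, ``Hypergradient-based bilevel reinforcement learning with improved sample complexity,'' arXiv:2607.28849.
\bibitem{Gaur} M. Gaur, N. Saxena and V. Aggarwal, ``Improved sample complexity analysis for first order bilevel reinforcement learning,'' arXiv:2611.01500.
\bibitem{SK} A. Schlaginhaufen and M. Kamgarpour, ``Fast rates for inverse reinforcement learning,'' arXiv:2605.14599.
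\bibitem{KMN} M. Kearns, Y. Mansour and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' {\em Machine Learning}, 2002.
\bibitem{Grill} J.-B. Grill, O. D. Domingues, P. M\'enard, R. Munos and M. Valko, ``Planning in entropy-regularized Markov decision processes and games,'' {\em NeurIPS}, 2019; arXiv:2604.19695.
\bibitem{MRZ} M. Meunier, C. Reisinger and Y. Zhang, ``Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo,'' arXiv:2503.21224.
\bibitem{Dam} T. Dam, ``Second-order smooth planning with optimal-transport Bellman smoothing,'' arXiv:2609.06484.
\bibitem{Garg} D. Garg, S. Chakraborty, C. Cundy, J. Song and S. Ermon, ``IQ-Learn: Inverse soft-Q learning for imitation,'' {\em NeurIPS}, 2021.
\bibitem{MC} J. M\"uller and S. Cayci, ``Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes,'' preprint, 2024.
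\bibitem{McKean} H. P. McKean, ``Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov,'' {\em Communications on Pure and Applied Mathematics}, 1975.
\bibitem{KN} S. M. Krone and C. Neuhauser, ``Ancestral processes with selection,'' {\em Theoretical Population Biology}, 1997.
\bibitem{Dughmi} S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh, ``Bernoulli factories and black-box reductions in mechanism design,'' {\em STOC}, 2017.
\bibitem{STORM} A. Cutkosky and F. Orabona, ``Momentum-based variance reduction in non-convex SGD,'' {\em NeurIPS}, 2019.
\bibitem{Shen} Z. Shen, A. Ribeiro, H. Hassani, H. Qian and C. Mi, ``Hessian aided policy gradient,'' {\em ICML}, 2019.
\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, ``Lower bounds for finding stationary points I,'' {\em Mathematical Programming}, 2020.
\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' {\em Mathematical Programming}, 2023.
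\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' {\em SIAM Journal on Optimization}, 2009.
\bibitem{Huber} M. Huber, ``Nearly optimal Bernoulli factories for linear functions,'' {\em Combinatorics, Probability and Computing}, 2016; arXiv:1308.1562.
\bibitem{NP} \c{S}. Nacu and Y. Peres, ``Fast simulation of new coins from old,'' {\em Annals of Applied Probability}, 2005.
\bibitem{Cen} S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi, ``Fast global convergence of natural policy gradient methods with entropy regularization,'' {\em Operations Research}, 2022.
\end{thebibliography}

\end{document}
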